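# A Nearly Tight $\tilde\Omega(\sqrt{n/\epsilon})$ Deterministic Lower Bound for Minimax Problems with $n\le 1/\epsilon$ Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth bilinear minimax problem with $n$ unconstrained dual variables can be solved with $O(n+\sqrt\kappa)$ gradient calls, where $\kappa=LR^2/\epsilon$ combines the smoothness, the radius and the accuracy. This follows from the accelerated method of Song, Jiang and Ma and their amortization of its subproblems. We show that this rate cannot be extended to general smooth convex-concave functions. If $n\le\kappa$ and the primal dimension is at least $\sqrt{n\kappa}$, every deterministic method needs $\sqrt{n\kappa}$ calls, up to a power of $\log\kappa$. The bound is tight up to such a factor. It holds even if the dual solution is known and each call reveals all local information about the function. The same lower bound holds for bilinear problems with a known, perfectly conditioned matrix, if smoothness of the objective is replaced by a proximal oracle with step size $1/L$. Randomized methods are not covered.

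## 1 Introduction

### 1.1 Background

Smooth convex minimization takes $\Theta(1/\sqrt\epsilon)$ gradient calls in high dimension. For the bilinear minimax problem

$$\min_{w\in\mathbb R^d}\max_{v\in\mathbb R^n}\ f(w)+\langle w,Av\rangle-h(v) \tag{1}$$

with smooth convex $f$ and $h$, the corresponding rate is $\Theta(1/\epsilon)$ [3, 4].

Song, Jiang and Ma [1] recover the faster rate when $A$ has full column rank. Their bilinear accelerated extragradient (BAXG) method makes $\tilde O\big(\frac{\sigma_{\max}}{\sigma_{\min}}/\sqrt\epsilon\big)$ calls to an oracle extended by the product $A^TAv$. In Section 4 of their paper, they observe that one factorization of $A^TA$ serves all iterations. The condition number then disappears, and the $n$ dual variables add only $O(n)$ calls to the cost of minimization.

This amortized bound mentions neither the size nor the conditioning of the coupling. One may therefore hope that it holds for

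$$\min_{w\in\mathbb R^d}\max_{v\in\mathbb R^n}\ \Phi(w,v) \tag{2}$$

with any smooth convex-concave $\Phi$, perhaps with a richer oracle. We prove that it does not. For deterministic methods, the dual variables multiply the cost by about $\sqrt n$ until the rate reaches $1/\epsilon$, and no local extension of the oracle avoids this.

### 1.2 Formulation

Let $B_d$ and $B_n$ be the Euclidean balls of radius $R$ about the origin in $\mathbb R^d$ and $\mathbb R^n$.

**Assumption 1.** $\Phi$ is convex in $w$ and concave in $v$, and $\nabla\Phi$ is $L$-Lipschitz.

**Assumption 2.** Problem (2) has a saddle point in $B_d\times B_n$.

An output $(\hat w,\hat v)$ is $\epsilon$-accurate if

$$\operatorname{Gap}(\hat w,\hat v):=\max_{v\in B_n}\Phi(\hat w,v)-\min_{w\in B_d}\Phi(w,\hat v)\le\epsilon. \tag{3}$$

For (1), this is the merit function of [1] with the comparison point restricted to $B_d\times B_n$. We write $\kappa=LR^2/\epsilon$ and assume $\kappa\ge2$. By rescaling the arguments and values of $\Phi$, the complexity depends on $L,R,\epsilon$ only through $\kappa$.

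The *first order oracle* returns $\Phi$ and $\nabla\Phi$ at a query point. An oracle is *local* if it gives the same answer for any two functions that agree in a neighborhood of the query [2, 10]. Such an oracle may return every derivative that exists there. A deterministic method may choose its queries and its output by arbitrary rules from the earlier answers.

Our benchmark is the bilinear case. There, $n+1$ gradient calls reveal $A$. Each BAXG subproblem then becomes a known linear system, which is nonsingular whatever the rank of $A$. Theorem 1 of [1], whose proof does not use the rank, gives $\operatorname{Gap}\le 8LR^2/k^2$ after $k$ iterations. Thus (1) takes $O(n+\sqrt\kappa)$ first order calls. It takes $O(\sqrt\kappa)$ calls to a local oracle that also returns the mixed derivative $A$.

### 1.3 Technical Novelty

The classical hard function hides a chain of directions behind a decreasing sequence of scalar offsets. Each query uses up one unit of offset. We change this construction in three ways.

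First, the offsets are vectors in $\mathbb R^n$. A query sees them through a probability vector $p$, while the optimality gap depends on their plain average. If $p$ is sparse, lowering a few entries hides the rest of the chain, and the average falls by only about $1/n$.

Second, we prevent the method from forcing $p$ to be dense. It could do so by making many old links active at once. We weight link $t$ according to the power of two that divides $t$. The old links then depend, near any relevant $p$, on only polylogarithmically many linear forms. Carathéodory's theorem supplies an equally good sparse vector.

Third, smoothness in $v$ pulls $p$ back toward dense vectors. We show that one sparse change of the offsets still halves the amount that remains to be hidden. A logarithmic number of changes therefore settles each query.

### 1.4 Related Work

For bilinear problems in high dimension, Zhu, Chen, Zhang and Wen [5] show that linear span methods need the factor $\sigma_{\max}/\sigma_{\min}$ of [1]. Kovalev and Borodich [6] determine the rates in the linearly convergent regime. Nonlinear couplings are used for lower bounds in [9], whose rates are expressed through condition numbers rather than the dual dimension.

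When $n$ is small, one can nest an inner solver in a cutting plane method [7], which multiplies their costs. The closest earlier work is that of Fomin and Gasnikov [8]. Assuming strong convexity in the large block, they use short inner runs to obtain $n+\sqrt{n\kappa}$ calls, up to logarithms and an initialization cost, with $\kappa$ the condition number. The rate in our Section 4 is theirs. We include a proof in our setting to make the comparison self-contained.

Our contribution is the lower bound. The earlier bounds that we know of [2, 4] are additive in the two costs. Every quadratic convex-concave function has the form (1), so no quadratic instance can give more than $O(n+\sqrt\kappa)$.

**Table 1.** Deterministic complexity for $n\le\kappa$ and large $d$.

| Class | Oracle | Bound | Source |
|---|---|---|---|
| Bilinear | first order | $O(n+\sqrt\kappa)$ | [1] |
| Bilinear | first order | $\Omega(n+\sqrt\kappa)$ | [2, 4] |
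| General | first order | $\tilde O(\sqrt{n\kappa})$ | [8], Theorem 2 |
| General | any local oracle | $\tilde\Omega(\sqrt{n\kappa})$ | **Theorem 1, Corollary 1** |

The resisting oracle is due to Nemirovski and Yudin [2], and smoothing it while preserving locality is due to Guzmán and Nemirovski [10]. Letting the queries decide where each link is placed resembles the deterministic finite sum bound of Woodworth and Srebro [11].

### 1.5 Motivating Examples

The first example is robust learning with a large model $w$ and a few adversarial parameters $v$ that enter the loss concavely. If $n\approx\sqrt\kappa$, a bilinear adversary changes the cost $\kappa^{1/2}$ only by a constant factor. A general one can raise it to about $\kappa^{3/4}$.

The second example is minimization of $f$ under $n$ linear equality constraints. In [1], a nonsmooth objective is first replaced by a smooth one. One might prefer to use its proximal map with step size $1/L$, which gives the rate $O(\sqrt\kappa)$ when there are no constraints [12]. Section 5 shows that with this oracle even orthogonal constraints cost a factor of about $\sqrt n$.

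**Notation.** We write $z_+=\max\{z,0\}$ and $\|\cdot\|$ for the Euclidean norm. The probability simplex in $\mathbb R^n$ is $\Delta$, with center $\bar p=\mathbf 1/n$. Vector inequalities are entrywise. In our bounds, a tilde hides a power of $\log\kappa$.

## 2 The Staircase Function

In this section and the next, we fix

$$\ell=\lceil\log_2\kappa\rceil,\qquad K=6\ell^3,\qquad H=\sqrt{\frac{K\kappa}{n}},\qquad M=\frac1{16}\sqrt{\frac{n\kappa}{K}},\qquad \beta=\frac1{8n},$$

and assume $n\le\kappa/(256K)$. These choices give

$$16HM=\kappa,\qquad 16KM=nH,\qquad n\le M<2^\ell,\qquad H\ge96,\qquad nH<2^\ell. \tag{4}$$

By the first identity, we may normalize to $L=1$, $R=2H\sqrt M$ and $\epsilon=H/4$.

For an integer $1\le j\le M$, let $\operatorname{ord}(j)$ be the exponent of $2$ in $j$. Define the weight

$$\rho_j=2^{\operatorname{ord}(j)/\ell}\in[1,2).$$

A *staircase* of length $t\le M$ consists of orthonormal vectors $u_1,\dots,u_t\in\mathbb R^d$ and offsets

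$$2H\mathbf 1=c_1\ge c_2\ge\dots\ge c_t\ge0$$

in $\mathbb R^n$. For $s\le t$, put

$$x_s(w)=\langle u_s,w\rangle+\beta,\qquad X_s^t(p,r)=\max_{s\le j\le t}\rho_j\big(\langle c_j,p\rangle-r\big)_+.$$

The staircase function is $\Phi_t(w,v)=\min_{p\in\Delta,\ r\ge H}E_t(p,r)$, where

$$E_t(p,r)=r+\langle v,p-\bar p\rangle+\frac12\|p-\bar p\|^2+\frac12\sum_{s=1}^t\big(X_s^t(p,r)-x_s(w)\big)_+^2. \tag{5}$$

The dependence of $E_t$ on $(w,v)$ is left implicit. We first check that $\Phi_t$ is in our class.

**Lemma 1.** $\Phi_t$ satisfies Assumption 1. The minimizer $(p,r)$ of $E_t$ is unique and depends continuously on $(w,v)$.

*Proof.* See Section A.1.

**Lemma 2.** Let $w^*=2H\sum_{s\le t}u_s$. Then $(w^*,0)\in B_d\times B_n$ is a saddle point of $\Phi_t$ with value $H$. If $\langle c_t,\bar p\rangle\ge3H/2$ and $\hat w\perp u_t$, then $\operatorname{Gap}(\hat w,\hat v)>\epsilon$ for every $\hat v$.

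*Proof.* See Section A.2.

So it suffices to keep the average offset high and the last direction hidden. The next lemma is the reason for the weights $\rho_j$.

**Lemma 3 (Sparsification).** Let $p\in\Delta$ and $r\ge H$ satisfy $\langle c_t,p\rangle-r\ge1/n$. For every $g\in\mathbb R^n$, there is $p'\in\Delta$ with at most $K$ nonzero entries such that

$$\langle g,p'\rangle=\langle g,p\rangle,\qquad \langle c_t,p'\rangle=\langle c_t,p\rangle,\qquad X_s^t(p',r)\le X_s^t(p,r)\quad\text{for all }s\le t.$$

*Proof.* See Section A.3.

The *residual* of the staircase at $(w,v)$ is $a_t=\langle c_t,p\rangle-r$, where $(p,r)$ minimizes $E_t$. It is the amount by which later offsets must fall, as seen through $p$, to be inactive at this point.

**Lemma 4 (Halving the Residual).** Fix $(w,v)$ with $w\perp u_t$. Then $a_t\le2$. If $a_t\ge1/n$ and $t+1\le M$, there is $c_{t+1}$ with

$$0\le c_{t+1}\le c_t,\qquad \|c_t-c_{t+1}\|_1\le8K,$$

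such that $a_{t+1}\le a_t/2$ for every unit vector $u_{t+1}$ orthogonal to $w,u_1,\dots,u_t$.

*Proof.* See Section A.4.

## 3 The Resisting Oracle

Algorithm 1 builds a staircase while it answers a given method. A *fresh* direction is a unit vector orthogonal to all earlier directions and to all primal points that the method has submitted so far.

**Algorithm 1: Resisting Oracle**

1. Set $t=1$ and $c_1=2H\mathbf 1$.
2. For each query $(w,v)$:
   - (a) Choose a fresh $u_t$.
   - (b) While $a_t\ge1/n$, take $c_{t+1}$ from Lemma 4, choose a fresh $u_{t+1}$, and increase $t$ by one.
   - (c) Give the oracle's answer for $\Phi_t$ at $(w,v)$.
   - (d) Set $c_{t+1}=\big(1-\frac1{nH}\big)c_t$ and increase $t$ by one.
3. When the method submits its output $(\hat w,\hat v)$, choose a fresh $u_t$, set $m=t$, and return $\Phi_m$.

**Lemma 5.** Suppose that the method makes at most $N$ queries, that $N\ell+1\le M$, and that $d\ge2M$. Then Algorithm 1 is well defined, $m\le M$, and $\langle c_m,\bar p\rangle\ge3H/2$. Near each query, $\Phi_m$ agrees with the function used to answer it.

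*Proof.* See Section B.1.

**Theorem 1 (Lower Bound).** Let $\kappa=LR^2/\epsilon\ge2$ and $\ell=\lceil\log_2\kappa\rceil$. Suppose that $1\le n\le\kappa/(1536\,\ell^3)$ and $d\ge\sqrt{n\kappa}$. Consider any local oracle and any deterministic method that makes at most

$$N\le\frac{\sqrt{n\kappa}}{80\,\ell^{5/2}} \tag{6}$$

calls. There is a function satisfying Assumptions 1 and 2, with a saddle point $(w^*,0)\in B_d\times B_n$, on which the output is not $\epsilon$-accurate.

*Proof.* We have $M=\sqrt{n\kappa}/(16\sqrt6\,\ell^{3/2})$ and $16\sqrt6<40$. Hence $d\ge2M$ and $N\ell\le M/2$. Since $N\ell$ is an integer and $M\ge1$, it follows that $N\ell+1\le M$.

By Lemma 5 and locality, the run against Algorithm 1 is also the run on the fixed function $\Phi_m$. This function satisfies both assumptions by Lemmas 1 and 2. Finally, $\hat w\perp u_m$ and $\langle c_m,\bar p\rangle\ge3H/2$, so Lemma 2 shows that the gap exceeds $\epsilon$. ∎

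## 4 The Matching Upper Bound

We now confirm that Theorem 1 is tight up to logarithms. As in [8], we alternate short accelerated runs in $w$ with cuts in $v$. In this section $L$, $R$ and $n$ are arbitrary. Put

$$\delta=\epsilon/4,\qquad Q=\lceil3n\ln(24\kappa)\rceil,\qquad J=\big\lceil\sqrt{8\kappa/Q}\,\big\rceil.$$

We use the standard guarantee for projected accelerated gradient descent [13], recalled in Section C.1. Let $\phi$ be convex with $L$-Lipschitz gradient. From a center $z\in B_d$, $J$ steps produce $w^+,z^+\in B_d$ such that

$$\phi(w^+)-\phi(w)\le\frac{2L}{J(J+1)}\big(\|z-w\|^2-\|z^+-w\|^2\big)\quad\text{for all }w\in B_d. \tag{7}$$

**Algorithm 2: Testing a Threshold $\lambda$**

1. Set $z=0$ and $G=B_n$.
2. For $i=1,2,\dots$:
   - (a) Let $v_i$ be the centroid of $G$. Run $J$ steps on $\Phi(\cdot,v_i)$ from $z$ to obtain $w_i$ and $z^+$.
   - (b) If $\Phi(w_i,v_i)>\lambda+\delta$, *accept* the round and set $z=z^+$.
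   - (c) Otherwise, let $g_i=\nabla_v\Phi(w_i,v_i)$. Stop if $g_i=0$. If not, *cut* $G$ by the constraint $\langle g_i,v-v_i\rangle\ge0$.
   - (d) Stop once $Q$ rounds have been accepted or $Q$ cuts have been made.

**Lemma 6.** Under Assumptions 1 and 2, the data collected by Algorithm 2 yield either $\hat w\in B_d$ with $\max_{B_n}\Phi(\hat w,\cdot)\le\lambda+2\delta$, or $\hat v\in B_n$ with $\min_{B_d}\Phi(\cdot,\hat v)\ge\lambda$.

*Proof.* See Section C.2.

**Theorem 2 (Upper Bound).** Under Assumptions 1 and 2, if $n\le\kappa$, a deterministic method finds an $\epsilon$-accurate output with $O(\sqrt{n\kappa}\log^2\kappa)$ first order calls.

*Proof.* The saddle value is within $LR^2$ of $\Phi(0,0)$. The threshold $\Phi(0,0)-2LR^2$ must therefore yield a dual point, and $\Phi(0,0)+2LR^2$ must yield a primal point. Bisect, keeping one endpoint of each kind, until the interval has length at most $2\delta$. The two associated points have gap at most $4\delta=\epsilon$. There are $O(\log\kappa)$ tests, each using at most $2Q(J+1)=O(\sqrt{n\kappa}\log\kappa)$ calls. ∎

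**Corollary 1.** Let $\kappa$ exceed an absolute constant, let $n\ge1$, and suppose that $d\ge S:=\min\{\sqrt{n\kappa},\kappa\}$. Under Assumptions 1 and 2, the deterministic complexity of (2) lies between $\Omega(S/\log^4\kappa)$ and $O(S\log^2\kappa)$. This holds for every local oracle that returns at least $\Phi$ and $\nabla\Phi$.

*Proof.* For the upper bound, use Theorem 2 when $n\le\kappa$. Otherwise use Mirror-Prox [3], which takes $O(\kappa)$ calls. For the lower bound, apply Theorem 1 on the first $\min\{n,\lfloor\kappa/(1536\ell^3)\rfloor\}$ dual coordinates, with a function that ignores the others. ∎

## 5 Problems with Additional Structure

The staircase also limits what is possible within the bilinear class. Consider

$$\min_{y\in\mathbb R^{d+n}}\max_{v\in\mathbb R^n}\ f(y)+\langle y,Av\rangle,\qquad A=L\begin{bmatrix}0\\ I_n\end{bmatrix}. \tag{8}$$

This is the Lagrangian for minimizing $f$ subject to $A^Ty=0$. Here $\sigma_{\max}=\sigma_{\min}$, so BAXG needs $\tilde O(\sqrt\kappa)$ calls when $f$ is $L$-smooth. Suppose instead that $f$ is closed and convex, and that the oracle returns

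$$\operatorname{prox}_{f/L}(y)=\arg\min_{y'}\Big\{f(y')+\frac L2\|y'-y\|^2\Big\}$$

together with the value of $f$ there. The gap is defined as in (3), using $B_{d+n}$.

**Corollary 2.** Let $\kappa,n,d,N$ be as in Theorem 1. For every deterministic method making at most $N$ calls to this fixed step proximal oracle, there is a closed convex $f$ such that (8) has a saddle point in $B_{d+n}\times B_n$ and the output is not $\epsilon$-accurate.

*Proof.* See Section D.1.

**Remark 1 (Strong convexity).** Add $\frac\mu2\|w\|^2-\frac\mu2\|v\|^2$ to the hard function, with $\mu=\epsilon/(2R^2)$. This known term lowers the gap by at most $\epsilon/2$. So, in the range of Theorem 1, deterministic methods need $\tilde\Omega(\sqrt{nL/\mu})$ calls to reach gap $\mu R^2$ on $\mu$-strongly convex, $\mu$-strongly concave problems. The square root term of [8] is therefore unavoidable in general, up to logarithms.

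**Remark 2 (Full column rank).** Add primal variables $w'\in\mathbb R^n$ and the known term $\frac L2\|w'\|^2+\sigma\langle w',v\rangle$, with $\sigma=\sqrt{L\epsilon}/R$. The gradient is now $2L$-Lipschitz, and $(w^*,0,0)$ is a saddle point. Wherever the mixed derivative exists, its least singular value is at least $\sigma$. For $v\in B_n$, the new term is at least $-\epsilon/2$, and it vanishes at $w'=0$. Hence the lower bound persists at accuracy $\epsilon/2$. Since $\sigma$ depends on $\epsilon$, this concerns rates that, like the amortized rate of [1], do not involve the least singular value.

## 6 Conclusion and Future Work

We have determined, up to logarithms, the deterministic complexity of smooth minimax problems with $n$ dual variables and large primal dimension. It is $\min\{\sqrt{n\kappa},\kappa\}$, whereas bilinear problems need only $O(\min\{n+\sqrt\kappa,\kappa\})$ calls. Thus the amortized rate of [1] does not extend to general couplings, and no local oracle restores it.

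Our offsets depend on the queries, so the proof says nothing about randomized methods. Whether randomization removes the factor $\sqrt n$ remains open, as does the exact power of the logarithm.

## A Proof for Section 2

### A.1 Proof of Lemma 1

Define the closed convex polyhedral function

$$f_t(w,q)=\max\Big\{H,\ \max_{s\le j\le t}\big[\langle c_j,\bar p+q\rangle-x_s(w)/\rho_j\big]\Big\} \tag{9}$$

when $\bar p+q\in\Delta$ and $x_s(w)\ge0$ for all $s\le t$, and set it to $+\infty$ elsewhere.

Fix $p\in\Delta$ and $r\ge H$. Then $f_t(w',p-\bar p)\le r$ if and only if $x_s(w')\ge X_s^t(p,r)$ for every $s$. Since the $u_s$ are orthonormal, the squared distance from $w$ to this set of points $w'$ is $\sum_s(X_s^t(p,r)-x_s(w))_+^2$. Therefore

$$\Phi_t(w,v)=\min_{w',q}\Big\{f_t(w',q)+\frac12\|w'-w\|^2+\frac12\|q+v\|^2\Big\}-\frac12\|v\|^2. \tag{10}$$

The minimum in (10) is the Moreau envelope of $f_t$ at $(w,-v)$, so $\Phi_t$ is convex in $w$. By (5), it is a minimum of affine functions of $v$, so it is concave in $v$.

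Let $(w^+,q^+)=\operatorname{prox}_{f_t}(w,-v)$. The gradient of a Moreau envelope is the identity minus the proximal map [14]. Hence

$$\nabla\Phi_t(w,v)=(w-w^+,\ q^+). \tag{11}$$

The proximal map $P$ is firmly nonexpansive [14], meaning that

$$\|Py-Py'\|^2+\|(I-P)y-(I-P)y'\|^2\le\|y-y'\|^2.$$

The vector in (11) consists of one block of $I-P$ and one block of $P$. It is therefore $1$-Lipschitz.

Finally, every minimizer of (5) gives a minimizer of (10), so it has $p=\bar p+q^+$ and $r=f_t(w^+,q^+)$. This proves uniqueness. It also proves continuity, because $f_t$ is continuous on its domain. ∎

### A.2 Proof of Lemma 2

At $v=0$, we have $E_t\ge r\ge H$, so $\Phi_t(w,0)\ge H$ for all $w$. Also $X_s^t(\bar p,H)\le2H\le x_s(w^*)$. Taking $(p,r)=(\bar p,H)$ gives $\Phi_t(w^*,v)\le H$ for all $v$. Thus $(w^*,0)$ is a saddle point with value $H$, and $\|w^*\|=2H\sqrt t\le R$.

Now take $v=-c_t$, whose norm is at most $2H\sqrt n\le R$. Since $\hat w\perp u_t$, we have $x_t(\hat w)=\beta$. For any feasible $(p,r)$, put $a=\langle c_t,p\rangle-r$. Keeping only the last term of the sum in (5), and using $\rho_t\ge1$, gives

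$$E_t(p,r)\ge\langle c_t,\bar p\rangle-a+\frac12(a-\beta)_+^2\ge\langle c_t,\bar p\rangle-\beta-\frac12.$$

Consequently,

$$\operatorname{Gap}(\hat w,\hat v)\ge\Phi_t(\hat w,-c_t)-\Phi_t(w^*,\hat v)\ge\frac H2-1>\frac H4=\epsilon.\qquad∎$$

### A.3 Proof of Lemma 3

Put $b_j=\langle c_j,p\rangle-r$. Then $H\ge b_1\ge\dots\ge b_t\ge1/n$. Partition $\{1,\dots,t\}$ into intervals, called *bands*, according to the value of $\lfloor\ell\log_2(b_j/b_t)\rfloor$. Since $nH<2^\ell$, there are at most $\ell^2+1$ bands. Within a band, any two values $b_j$ have ratio at most $2^{1/\ell}$.

In each band, mark the first index. Also mark every index that is not followed, within its band, by an index of larger order. Indices of the second kind have distinct orders, because between two integers of equal order lies one of larger order. All orders belong to $\{0,\dots,\ell-1\}$. So at most $(\ell+1)(\ell^2+1)$ indices are marked, and $t$ is one of them.

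Consider the linear forms $\langle c_j,\cdot\rangle$ for marked $j$, together with $\langle g,\cdot\rangle$. Their vector of values at $p$ is a convex combination of their vectors of values at the vertices of $\Delta$. By Carathéodory's theorem, some $p'\in\Delta$ has the same values and at most

$$(\ell+1)(\ell^2+1)+2\le K$$

nonzero entries. This gives the two equalities in the lemma.

Put $b'_j=\langle c_j,p'\rangle-r$. This sequence is also nonincreasing, and $b'_j=b_j$ at marked indices. Let $j$ be unmarked. Let $i$ be the first index of its band, and let $k$ have the largest order among the indices after $j$ in that band. Since $j$ is unmarked, $k$ exists and $\rho_k\ge2^{1/\ell}\rho_j$. Hence

$$\rho_j(b'_j)_+\le\rho_jb'_i=\rho_jb_i\le2^{1/\ell}\rho_jb_k\le\rho_kb_k.$$

Since $k>j$, every term in the maximum defining $X_s^t(p',r)$ is bounded by a term in the maximum defining $X_s^t(p,r)$. ∎

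### A.4 Proof of Lemma 4

Let $(p,r)$ minimize $E_t$, and write $a=a_t$. Increasing $r$ does not increase any term of the sum in (5). If $a>1+\beta$, the last term has derivative $-\rho_t(\rho_ta-\beta)<-1$ in $r$, which contradicts minimality. Thus $a\le1+\beta\le2$.

Suppose that $a\ge1/n$. Apply Lemma 3 with $g=v+p-\bar p$, and let $I$ be the support of the resulting $p'$. Define

$$c_{t+1,i}=\begin{cases}(1-4/H)\,c_{t,i},&i\in I,\\ c_{t,i},&i\notin I.\end{cases}$$

Since $0\le c_{t,i}\le2H$, we have $0\le c_{t+1}\le c_t$ and $\|c_t-c_{t+1}\|_1\le8K$.

Let $\theta=a/4$ and $\tilde p=p+\theta(p'-p)\in\Delta$. We have $\tilde p\ge\theta p'$ and

$$\langle c_t,\tilde p\rangle=\langle c_t,p'\rangle=r+a\ge H.$$

It follows that

$$\langle c_{t+1},\tilde p\rangle\le r+a-\frac{4\theta}H\langle c_t,p'\rangle\le r.$$

So the new offset is inactive at $(\tilde p,r)$. As $x_{t+1}(w)=\beta>0$, we get $E_{t+1}(\tilde p,r)=E_t(\tilde p,r)$.

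By Lemma 3 and convexity, $X_s^t(\tilde p,r)\le X_s^t(p,r)$ for all $s$. The terms of (5) outside the sum change by

$$\theta\langle g,p'-p\rangle+\frac{\theta^2}2\|p'-p\|^2\le\theta^2.$$

Therefore $\Phi_{t+1}(w,v)\le\Phi_t(w,v)+\theta^2$.

On the other hand, $X_s^{t+1}\ge X_s^t$ everywhere. Evaluating $E_{t+1}$ at its minimizer and separating its last term gives

$$\Phi_{t+1}(w,v)\ge\Phi_t(w,v)+\frac12(a_{t+1}-\beta)_+^2.$$

Combining the two bounds and using $\beta\le a/8$, we obtain

$$a_{t+1}\le\beta+\sqrt2\,\theta\le\Big(\frac18+\frac{\sqrt2}4\Big)a\le\frac a2.\qquad∎$$

## B Proof for Section 3

### B.1 Proof of Lemma 5

*Length.* For each query, the residual starts at no more than $2$ and is halved until it falls below $1/n$. Steps 2(b) and 2(d) therefore add at most $\log_2n+3\le\ell$ offsets, where we used (4). By induction, $t$ never exceeds $N\ell+1\le M$. At most $N+1\le M$ primal points are submitted. Since $d\ge2M$, fresh directions always exist.

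*Average offset.* An update in Step 2(b) lowers the sum of the entries by at most $8K$. An update in Step 2(d) lowers it by at most $2$. By (4),

$$\langle c_m,\bar p\rangle\ge2H-\frac{8KM}n=\frac{3H}2.$$

*Local agreement.* Suppose that the query $(w,v)$ was answered using $\Phi_t$. Let $(p,r)$ minimize $E_t$ there, so that $a_t<1/n$. We claim that

$$\langle c_{t+1},p\rangle<r\qquad\text{and}\qquad x_s(w)>0\quad\text{for }t<s\le m. \tag{12}$$

If $\langle c_t,p\rangle<H$, the first inequality follows from $r\ge H$. Otherwise, Step 2(d) lowers this inner product by at least $1/n>a_t$. The second inequality holds because later directions are orthogonal to $w$, so $x_s(w)=\beta$.

By Lemma 1, (12) remains true at all nearby points, with their own minimizers $(p,r)$ of $E_t$. At such a point, monotonicity of the offsets gives $\langle c_j,p\rangle<r$ for every $j>t$. Hence $X_s^m(p,r)=X_s^t(p,r)$ for $s\le t$, and the terms with $s>t$ vanish. Thus $E_m(p,r)=E_t(p,r)$. Since $E_m\ge E_t$ everywhere, the two minima are equal. ∎

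## C Proof for Section 4

### C.1 The Accelerated Steps

Start from $w_0=z_0=z$. With $\alpha_j=j/(2L)$, $A_j=j(j+1)/(4L)$ and $\tau_j=\alpha_j/A_j$, set

$$y_j=(1-\tau_j)w_{j-1}+\tau_jz_{j-1},\qquad z_j=\operatorname{Prj}_{B_d}\big(z_{j-1}-\alpha_j\nabla\phi(y_j)\big),\qquad w_j=(1-\tau_j)w_{j-1}+\tau_jz_j.$$

Since $L\alpha_j^2\le A_j$, smoothness, convexity and the optimality of the projection give, for $w\in B_d$,

$$\begin{aligned}A_j\phi(w_j)&\le A_{j-1}\phi(w_{j-1})+\alpha_j\big[\phi(y_j)+\langle\nabla\phi(y_j),z_j-y_j\rangle\big]+\tfrac12\|z_j-z_{j-1}\|^2\\&\le A_{j-1}\phi(w_{j-1})+\alpha_j\phi(w)+\tfrac12\|z_{j-1}-w\|^2-\tfrac12\|z_j-w\|^2.\end{aligned}$$

Summing over $j\le J$ yields (7) with $w^+=w_J$ and $z^+=z_J$.

### C.2 Proof of Lemma 6

Suppose that $Q$ rounds are accepted, and let $\hat v$ be the average of their points $v_i$. The center $z$ changes only in these rounds, so (7) telescopes over them. For every $w\in B_d$, concavity gives

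$$\Phi(w,\hat v)\ge\frac1Q\sum_{i\text{ accepted}}\Phi(w,v_i)\ge\lambda+\delta-\frac{2LR^2}{J(J+1)Q}\ge\lambda.$$

If the test stops with $g_i=0$, concavity shows that $\hat w=w_i$ has the required property.

It remains to treat the case of $Q$ cuts. For each cut, define

$$h_i(v)=\Phi(w_i,v_i)+\langle g_i,v-v_i\rangle\ge\Phi(w_i,v).$$

Since $\nabla\Phi$ vanishes at a point of $B_d\times B_n$, we have $\|g_i\|\le3LR$.

By Grünbaum's theorem [15], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Put $\gamma=1/(24\kappa)$. By the choice of $Q$, the final set $G$ has volume less than $\gamma^n\operatorname{vol}(B_n)$.

Fix $v\in B_n$. The ball $(1-\gamma)v+\gamma B_n\subset B_n$ must contain a point $v'$ removed by some cut $i$. For this cut,

$$h_i(v)\le h_i(v')+3LR\cdot2\gamma R\le\lambda+2\delta.$$

Thus $\max_{v\in B_n}\min_ih_i(v)\le\lambda+2\delta$. By the minimax theorem, there are probability weights $\pi_i$, determined by the known functions $h_i$, with $\max_{B_n}\sum_i\pi_ih_i\le\lambda+2\delta$. For $\hat w=\sum_i\pi_iw_i$, convexity gives

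$$\Phi(\hat w,v)\le\sum_i\pi_ih_i(v)\le\lambda+2\delta\quad\text{for all }v\in B_n.\qquad∎$$

## D Proof for Section 5

### D.1 Proof of Corollary 2

Use the normalization of Section 2 and write $y=(w,q)$. The objective of (8) becomes $f(w,q)+\langle q,v\rangle$.

By (10) and (11), the value and gradient of $\Phi_t$ at $(w,-q)$ determine $\operatorname{prox}_{f_t}(w,q)$ and the value of $f_t$ there. We can therefore answer the given method with Algorithm 1, using one first order call per proximal call. By Lemma 5, all answers are consistent with $f=f_m$. The output $((\hat w,\hat q),\hat v)$ satisfies $\hat w\perp u_m$.

By (9), $f_m\ge H=f_m(w^*,0)$. So $((w^*,0),0)$ is a saddle point in the required balls, and the minimum in the gap is at most $H$.

For the maximum, take $v=-c_m\in B_n$. The term $s=j=m$ of (9) gives

$$f_m(\hat w,\hat q)-\langle\hat q,c_m\rangle\ge\langle c_m,\bar p\rangle-\beta\ge\frac{3H}2-\beta.$$

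The gap is at least $H/2-\beta>\epsilon$. ∎
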